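# On the Optimal Length of Foresight in Linear Cournot Oligopolies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that uses *$k$-lookahead search* selects its output by backward induction over the next $k$ moves. Mirrokni, Thain and Vetta found numerically that, in a Cournot duopoly, society is best served by $k=2$. We ask what the best length of foresight is when there are $n$ firms. We keep their setting: demand is linear, costs are normalised to zero, profits are summed along the search path, and quantities carry no sign constraint. The answer depends on the order of moves.

(i) If each mover is drawn uniformly at random, there is a unique lookahead equilibrium and lookahead dynamics converge to it. We determine its price asymptotically in $n$, uniformly over all $k$. The socially optimal foresight is $2\log_2 n+\log_2\log_2 n+O(1)$. It gives the price $(\frac32+o(1))/n^2$, against $1/(n+1)$ for myopic firms and $(2+o(1))/n^2$ when $k/n\to\infty$.

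(ii) If the firms move cyclically and $k\le n$, the price is exactly $k/(k+n(2^k-1))$. One full round of foresight gives the price $2^{-n}$.

(iii) In the cyclic order, one further move of foresight raises the price again, to more than $1/(4n+1)$. Thus $k=n$ is optimal among all $k\le n+1$. Longer cyclic searches are left open.

## 1. Introduction

A firm that anticipates its rivals' reactions has a reason to produce more, because the rivals will cut back and absorb part of the fall in price. One might therefore expect a market to become steadily more competitive as its firms look further ahead.

Mirrokni, Thain and Vetta [10] observed that this is not so. In their study of lookahead search, two Cournot firms that look two moves ahead produce $12.5\%$ more than myopic firms. With unlimited foresight, the gain is only $10.9\%$. Their computations show output peaking at depth two.

A duopoly cannot tell us what this number means. Two moves are the least a firm needs in order to see a reaction. They are also one full round of play, and the most a firm can examine without meeting its own next move. These descriptions come apart once there are more firms. So we ask: *with $n$ firms, how much foresight is best for society, and how competitive does it make the market?*

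### 1.1. Lookahead Search in an Oligopoly: The Model.

There are $n\ge2$ firms. Firm $i$ produces a quantity $q_i$, the price is $p=1-\sum_j q_j$, and the firm earns $q_ip$. Any market with linear demand and a common constant marginal cost can be normalised in this way. The social surplus is $\frac12(1-p^2)$. So the coordination ratio of an outcome is $1/(1-p^2)$, and society prefers the price closest to zero.

The firms revise their quantities one at a time, and all firms collect a profit after every move. This is the *path model* of [10]. A *$k$-lookahead move* maximises the mover's expected total profit over this move and the next $k-1$. The mover assumes that these later moves are lookahead moves of depths $k-1,k-2,\dots,1$. Depth $1$ is the myopic best response.

In *$k$-lookahead dynamics*, every firm makes a fresh search of depth $k$ when its turn arrives. A *$k$-lookahead equilibrium* is a state at which each firm's $k$-lookahead move is to keep its quantity. The same definitions apply when firm $i$ has its own depth $k_i$.

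As in the calculation in [10], quantities in the search range over the real line. All the equilibria whose prices we evaluate have positive quantities and a positive price.

### 1.2. Lookahead Search in an Oligopoly: The Order of Moves.

We examine two orders.

- **Cyclic.** The firms move in the order $1,2,\dots,n,1,2,\dots$, and indices are read modulo $n$. For $n=2$ this is the duopoly of [10].
- **Average-Case.** Each mover is drawn independently and uniformly from all $n$ firms. This is the average-case order proposed in [10] for multiplayer games. We treat each draw as a chance node, so no firm in the search tree knows who moves after it.

### 1.3. Techniques and Results.

In Section 2 we consider the cyclic order. For $k\le n$ we solve the search in closed form. The price is
$$p=\frac{k}{k+n(2^k-1)}.$$
Since $m$ myopic firms give the price $1/(m+1)$, foresight multiplies the effective number of competitors by $(2^k-1)/k$. At $k=n$ the price is $2^{-n}$. The firms may also use different depths, each at most $n$. Within this range, the price falls whenever any one firm searches deeper.

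The exponentially small price is fragile. If one of these firms is myopic, the price is at least $1/(n^2+1)$. If all firms use depth $n+1$, so that each sees its own next move, the price exceeds both $2^{-n}$ and $1/(4n+1)$. The duopoly peak is therefore the first case of a peak at one full round. We conjecture that $k=n$ also beats every $k>n+1$ in the cyclic order, but we do not prove this.

In Section 3 we consider the average-case order, where we can treat every depth. Our main result is that, for large $n$ and all $k\ge1$, the equilibrium price satisfies
$$np=\frac{k}{2^k-1}+\frac1n\Big(2-\frac12e^{-k/2n}\Big)+O\Big(\frac1{n^2}+\frac{0.7^k}{n}\Big).$$
The first term is the effect already seen in the cyclic order. The second arises because a firm can be drawn more than once in a search, and it increases with $k$. Balancing the two shows that the optimal foresight is $2\log_2n+\log_2\log_2n+O(1)$. This reduces the loss in surplus from order $n^{-2}$ to order $n^{-4}$. When $k/n\to\infty$, the loss is larger than at the optimal depth by a factor tending to $16/9$.

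To prove this we reduce the search to a recursion in six coefficients. The recursion has two time scales: some quantities settle geometrically fast, while others drift over about $n$ levels of the tree. After a change of variable, the drift obeys a linear equation up to a small error.

### 1.4. Background and Related Work.

The closest work is [10], which supplies the model and treats two alternating firms. Cyert and DeGroot [3] studied alternating duopoly with a finite horizon. Maskin and Tirole [9] found the linear Markov perfect equilibrium of the infinite-horizon duopoly, and showed that it is the limit of the finite-horizon solutions. Willis and Punzo [11] examine how best responses depend on the horizon in a two-player, two-market Cournot game. We know of no earlier analysis of Cournot lookahead equilibria as both $n$ and $k$ vary.

The price $2^{-n}$ is familiar from the hierarchical Stackelberg model, in which $n$ firms enter one after another; see Anderson and Engers [1] and Hinnosaar [6]. The induction in our Lemma 2.1 adapts the one used there. The outcomes are different, however. The $i$th Stackelberg firm produces $2^{-i}$, whereas our firms revise forever and hold equal shares.

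Lookahead in congestion games is studied by Bilò, Fanelli and Moscardelli [2] and, in a model of sequential entry, by Groenland and Schäfer [5]. Dvijotham, Rabani and Schulman [4] study market dynamics in which best responses use lookahead. Kroer and Sandholm [7] consider games of imperfect information.

Our two convergence proofs use standard devices. One is the summation by parts behind the Eneström–Kakeya theorem. The other is the analysis of randomised coordinate descent, as in Leventhal and Lewis [8]. The separation of fast and slow variables is the usual idea of singular perturbation theory. We prove all the estimates that we need.

## 2. Cyclic Lookahead

We begin with the cyclic order. We show that foresight lowers the price up to one full round, and that the next move of foresight raises it.

### 2.1. Foresight of at Most One Round.

For $k\ge1$, put
$$\sigma_k=2-2^{1-k},\qquad \omega_{k,j}=\frac{2^{k-j}-1}{2^k-1}=2^{-j}-\frac{1-2^{-j}}{2^k-1}\quad(0\le j\le k),$$
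and put $\omega_{k,j}=0$ for $j>k$. Observe that
$$\sum_{j\ge1}\omega_{k,j}=1-\frac{k}{2^k-1}.\tag{1}$$

**Lemma 2.1.** *Let $k\le n$, let firm $i$ be the mover in the cyclic order, and let $x=1-\sum_{j\ne i}q_j$. Its unique $k$-lookahead move is*
$$q=\frac12\Big(x+\sum_{j=1}^{k-1}\omega_{k,j}\,q_{i+j}\Big).$$
*The $k$ prices that it then anticipates sum to $\sigma_kq$.*

*Proof.* For $k=1$, both the quantity and the price equal $x/2$. Let $k\ge2$, and suppose firm $i$ chooses $q$. The price becomes $x-q$, and firm $i+1$ faces the residual demand $x-q+q_{i+1}$. None of the firms $i+1,\dots,i+k-1$ is firm $i$. So, by induction, the $k$ prices sum to
$$x-q+\frac{\sigma_{k-1}}2\Big(x-q+\sum_{j=1}^{k-1}\omega_{k-1,j-1}\,q_{i+j}\Big)=\sigma_k\Big(x-q+\sum_{j=1}^{k-1}\omega_{k,j}\,q_{i+j}\Big).$$
Here we used $1+\frac12\sigma_{k-1}=\sigma_k$ and $\frac12\sigma_{k-1}\omega_{k-1,j-1}=\sigma_k\omega_{k,j}$. Firm $i$ does not move again, so its payoff is $q$ times this sum. Maximising over $q$ gives both claims. ∎

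**Theorem 2.2.** *In the cyclic order, let each firm $i$ use a depth $k_i\le n$.*

*(a) There is a unique lookahead equilibrium, and lookahead dynamics converge to it from every state.*

*(b) The equilibrium price is strictly decreasing in each $k_i\in\{1,\dots,n\}$.*

*(c) If every $k_i$ equals $k$, the price is $k/(k+n(2^k-1))$. For $k=n$ it is $2^{-n}$.*

*(d) If some $k_i$ equals $1$, the price is at least $1/(n^2+1)$.*

*Proof.* Substitute $x=p+q_i$ in Lemma 2.1. The equilibrium conditions become
$$q_i=p+\sum_{j\ge1}\omega_{k_i,j}\,q_{i+j}.$$
Write them as $q=p\mathbf 1+\Omega q$. The matrix $\Omega$ is nonnegative, and by (1) its row sums are less than $1$. Together with $p=1-\sum_iq_i$, this gives the unique solution
$$q=pz,\qquad z=\sum_{t\ge0}\Omega^t\mathbf 1,\qquad p=\frac1{1+\sum_iz_i}.$$
Raising $k_i$ increases some entries of $\Omega$ and decreases none, which proves (b). With a common depth $k$, equation (1) gives $z_i=(2^k-1)/k$, which proves (c).

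Next consider the dynamics. Let $u_t$ be the quantity chosen at time $t$, minus the mover's equilibrium quantity. We regard the initial quantities as chosen at times $1-n,\dots,0$. If firm $i$ moves at time $t$, Lemma 2.1 gives
$$u_t=-\sum_{l=1}^{n-1}\alpha_lu_{t-l},\qquad \alpha_l=\tfrac12(1-\omega_{k_i,n-l}).$$
Note that $\frac12\ge\alpha_1\ge\dots\ge\alpha_{n-1}>0$. The partial sums $Y_t=\sum_{t'\le t}u_{t'}$ satisfy
$$Y_t=(1-\alpha_1)Y_{t-1}+\sum_{l=2}^{n-1}(\alpha_{l-1}-\alpha_l)Y_{t-l}+\alpha_{n-1}Y_{t-n}.$$
This is a convex combination with weight at least $\frac12$ on $Y_{t-1}$.

Suppose $Y_{t-n+1},\dots,Y_t$ lie in an interval $I$. By induction on $j$, we have $Y_{t+j}\in2^{-j}Y_t+(1-2^{-j})I$. These intervals are nested, so the next $n$ terms lie in an interval of length $(1-2^{-n})|I|$. Hence $u_t=Y_t-Y_{t-1}\to0$, which completes (a).

For (d), suppose firm $n$ is myopic, so that $z_n=1$. Put $v_i=\sum_{j\ge1}2^{-j}z_{i+j}$. As $\omega_{k,j}\le2^{-j}$, we have $z_i\le1+v_i$. Therefore
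$$v_{i-1}=\tfrac12(z_i+v_i)\le v_i+\tfrac12.$$
Going once around the cycle shows that every $v_i$ is at most $v_{n-1}+\frac{n-1}2$. Since also $v_{n-1}=\frac12(1+v_n)$, we obtain $v_{n-1}\le\frac{n+1}2$. Thus $v_i\le n$ and $z_i\le n+1$ for every $i$. So $\sum_iz_i\le1+(n-1)(n+1)=n^2$. ∎

For $n=k=2$, part (c) gives a total output of $\frac34$ in place of $\frac23$. This is the $12.5\%$ increase found in [10].

Part (d) shows that a firm can gain greatly by being short-sighted. If all firms use depth $n$, each earns less than $2^{-n}/n$ per move. A firm that alone switches to depth $1$ earns $p^2\ge(n^2+1)^{-2}$ at the new equilibrium.

### 2.2. One Move Beyond a Round.

At depth $n+1$, the last move in the search belongs to the searching firm. It can then leave room for others now and adjust its own quantity later.

**Theorem 2.3.** *In the cyclic order with $n\ge2$, an $(n+1)$-lookahead equilibrium exists, and all such equilibria have the same price $p$. It satisfies*
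$$p>2^{-n}\qquad\text{and}\qquad p>\frac1{4n+1}.$$
*Consequently, $k=n$ is the unique socially optimal common depth among $k\le n+1$.*

*Proof.* First take a symmetric state, with quantities $q$ and price $p=1-nq$. Let firm $i$ choose $q+\delta$. The next $n$ moves have depths $n,\dots,1$, so Lemma 2.1 describes them all.

Let $P_r$ be the price after the move of depth $r$. Then $P_{n+1}=p-\delta$. For $2\le r\le n$, the mover of depth $r$ gives firm $i$'s quantity the weight $\omega_{r,r-1}=1/(2^r-1)$. So, by (1),
$$P_r=\frac12\Big(P_{r+1}+\frac{rq-\delta}{2^r-1}\Big)\quad(2\le r\le n),\qquad P_1=\frac12(P_2+q+\delta).$$
It follows that $P_1=2^{-n}p+Uq+\mu\delta$, where
$$U=\sum_{r=1}^n\frac r{2^r(2^r-1)},\qquad \mu=\frac12-2^{-n}-\sum_{r=2}^n\frac1{2^r(2^r-1)}.$$
Clearly $U\ge\frac12$. The last sum is at most $\frac16$, so $0<\mu<\frac12$. Applying the second claim of Lemma 2.1 to firm $i+1$, we find that all $n+1$ prices sum to
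$$R=(2-2^{-n})p+(\sigma_n-n2^{-n})q-\sigma_n\delta.$$

On its final move, which is myopic, firm $i$ produces $P_1$. So its total payoff is
$$(q+\delta)(R-P_1)+P_1^2.$$
The coefficient of $\delta^2$ is $\mu^2-\mu-\sigma_n<0$. Hence the state is an equilibrium if and only if the derivative at $\delta=0$ vanishes. This condition is $p=\theta q$, where
$$\theta=\frac{n2^{-n}+\mu+(1-2\mu)U}{2-2^{1-n}(1-\mu)}>\frac14+n2^{-n-1}.$$
So there is exactly one symmetric equilibrium. Its price is $\theta/(n+\theta)>1/(4n+1)$.

This price exceeds $2^{-n}$ exactly when $\theta>n/(2^n-1)$. For $n=2$ we have $\theta=\frac{40}{57}>\frac23$. For $n\ge3$ the inequality holds because
$$\frac n{2^n-1}-n2^{-n-1}\le\frac9{14}\,n2^{-n}\le\frac{27}{112}<\frac14.$$

Finally, consider asymmetric states. All later moves are affine, so the mover's payoff is a quadratic with the same negative leading coefficient at every state. Its move is therefore an affine function of the state. Thus the equilibria form an affine set, and this set is invariant under rotating the firms. Averaging the $n$ rotations of any equilibrium gives a symmetric equilibrium with the same price. The last claim now follows from Theorem 2.2. ∎

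Evaluating the two series shows that $np\to0.276\ldots$ at depth $n+1$. So one extra level of search returns the price to the same order as under myopic play.

## 3. Average-Case Lookahead

We now let each mover be drawn at random. We show that the price has a floor of order $n^{-2}$, and that the best depth is logarithmic in $n$.

### 3.1. Equilibria and Dynamics.

Put $\varepsilon=1/n$ and write $q_i=(1+y_i)/n$. Fix a firm $i$, and let
$$a=y_i,\qquad B=\sum_{j\ne i}y_j,\qquad T=\sum_{j\ne i}y_j^2.$$
After scaling by $n^2$, its profit is $\pi=-(1+a)(a+B)$.

Let $W_r(y)$ be its profit at $y$, plus its expected profit over the next $r-1$ moves, made at depths $r-1,\dots,1$. An $r$-lookahead move of firm $i$ maximises $W_r$ over $a$. If $y^j$ is the state after an $r$-lookahead move of firm $j$, then
$$W_1=\pi,\qquad W_{r+1}(y)=\pi(y)+\varepsilon\sum_{j=1}^nW_r(y^j).\tag{2}$$
We usually omit the depth. An unprimed symbol refers to depth $r$, and a primed symbol to depth $r+1$.

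**Lemma 3.1.** *For all $n\ge2$ and $r\ge1$,*
$$W_r=w-ga-hB-ca^2-daB+EB^2+FT,$$
*with coefficients that depend only on $n$ and $r$. At $r=1$ we have $c=d=g=h=1$ and $E=F=0$. Define*
$$\alpha=\frac d{2c},\quad\beta=\frac g{2c},\quad A=c-d-E,\quad J=(1-\alpha)E-\alpha F,\quad X=(1-\alpha)^2E+\alpha^2F.$$
*Then*
$$\begin{aligned}
c'&=1+(1-\varepsilon)\big[c-\alpha d-\alpha^2(E+F)\big],\\
d'&=1+(1-2\varepsilon)\big[(1-\alpha)d+2\alpha J\big],\\
E'&=\varepsilon(\alpha^2c+E)+(1-3\varepsilon)X,\\
F'&=(1-\varepsilon)F+\varepsilon X,\\
g'&=1+(1-\varepsilon)\big[(1-\alpha)g-\alpha h-2\alpha\beta(E+F)\big],\\
h'&=1+\varepsilon(h-\alpha g)+(1-2\varepsilon)\big[(1-\alpha)h+2\beta J\big].
\end{aligned}\tag{3}$$
*Moreover, $A,E,F\ge0$ and $d\ge1$. In particular $0<\alpha\le\frac12$, and the unique $r$-lookahead move is $a=-\beta-\alpha B$.*

*Proof.* Suppose the form of $W$ and the inequalities hold up to depth $r$. Then $c\ge d\ge1$, so the $r$-lookahead move is as stated. If firm $i$ moves, its value becomes
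$$w+c(\beta+\alpha B)^2-hB+EB^2+FT.$$

Suppose instead that firm $j\ne i$ moves. Put $z_j=B-y_j$ and $u=-\beta-\alpha a$. Then $B$ becomes $u+(1-\alpha)z_j$, and $T$ becomes $T-y_j^2+(u-\alpha z_j)^2$. We have $\sum_{j\ne i}z_j=(n-2)B$ and $\sum_{j\ne i}z_j^2=(n-3)B^2+T$. So the values of firm $i$ after these $n-1$ possible moves sum to
$$\begin{aligned}
&(n-1)\big[w-ga-ca^2-(h+da)u+(E+F)u^2\big]\\
&\quad+(n-2)\big[2uJB-(1-\alpha)(h+da)B+FT\big]+X\big[(n-3)B^2+T\big].
\end{aligned}$$
Substitute into (2) and compare coefficients, using $d\beta=\alpha g$. This gives (3).

The identities $\alpha^2(E+F)+2\alpha J+X=E$ and $\alpha J+X=(1-\alpha)E$, together with $\alpha^2c=\frac12\alpha d$, then give
$$A'=(1-\varepsilon)A+\varepsilon\big[(1-\tfrac32\alpha)d+(1-2\alpha)E\big].\tag{4}$$
Hence $A'\ge0$. Clearly $F'\ge0$ too.

For the other two inequalities we first show that $F\le c$. The total profit of all firms is a concave function of the state, and every move in the search is affine. So the sum of the $n$ firms' functions $W_r$ is concave. On the line $y=(t,-t,0,\dots,0)$, its $t^2$ coefficient is $2((n-1)F-A)$. Thus $F\le A\le c$.

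It follows that $X\le E+\alpha^2c$, and so
$$E'=\varepsilon(\alpha^2c+E-X)+(1-2\varepsilon)X\ge0.$$
Also $2\alpha J\ge-2\alpha^2c=-\alpha d$, and so $d'\ge1+(1-2\varepsilon)(1-2\alpha)d\ge1$. ∎

**Theorem 3.2.** *In the average-case order, for all $n\ge2$ and $k\ge1$, there is a unique $k$-lookahead equilibrium $q^*$. It is symmetric, with price*
$$p_{n,k}=\frac{g_k}{2c_k+(n-1)d_k}.$$
*From any initial state $q^{(0)}$, the state $q^{(t)}$ after $t$ moves of $k$-lookahead dynamics satisfies*
$$\mathbb E\,\|q^{(t)}-q^*\|^2\le(n+1)\Big(1-\frac1{2n}\Big)^t\|q^{(0)}-q^*\|^2.$$

*Proof.* Take $\alpha$ and $\beta$ at depth $k$, and let
$$\Psi(y)=\frac{1-\alpha}2\sum_iy_i^2+\frac\alpha2\Big(\sum_iy_i\Big)^2+\beta\sum_iy_i.$$
Then $\partial_i\Psi=a+\alpha B+\beta$. So a lookahead move minimises $\Psi$ in the mover's coordinate, and lowers it by $\frac12(\partial_i\Psi)^2$.

The eigenvalues of the Hessian of $\Psi$ lie in $[\frac12,\frac{n+1}2]$. Hence the only equilibrium is the minimiser $y^*$, given by $y_i^*=-\beta/(1+(n-1)\alpha)$. Its price is $-y_i^*$, as claimed.

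The expected decrease of $\Psi$ in one move is $\frac1{2n}\|\nabla\Psi\|^2\ge\frac1{2n}(\Psi(y)-\Psi(y^*))$. The bound on the dynamics follows, since $\Psi(y)-\Psi(y^*)$ lies between $\frac14\|y-y^*\|^2$ and $\frac{n+1}4\|y-y^*\|^2$. ∎

### 3.2. The Price at Every Depth.

**Theorem 3.3.** *In the average-case order, for all sufficiently large $n$ and every $k\ge1$,*
$$np_{n,k}=\frac k{2^k-1}+\frac1n\Big(2-\frac12e^{-k/2n}\Big)+O\Big(\frac1{n^2}+\frac{0.7^k}n\Big).$$
*The implied constant is absolute.*

The proof uses three lemmas. Throughout, $n$ exceeds an absolute constant, and implied constants depend on neither $n$ nor $r$. Write $\Delta x=x'-x$, and put
$$\lambda=0.7,\qquad\eta=\varepsilon^2+\varepsilon\lambda^r,\qquad s=3-e^{-\varepsilon r/2},\qquad\dot s=\tfrac12(3-s).$$
Then $2\le s\le3$, $\;s=2+O(\varepsilon r)$, and $\Delta s=\varepsilon\dot s+O(\varepsilon^2)$. We often use the bounds $\varepsilon r^22^{-r}=O(\eta)$ and $\eta=O(\varepsilon)$.

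We also use the following fact, which comes from summing a geometric series.

> $(\ast)$ Suppose $|x_{r+1}|\le\rho|x_r|+O(\xi_r)$ and $x_1=O(\xi_1)$. Then $x_r=O(\xi_r)$ in each of two cases: when $\xi_r=\varepsilon$ and $\rho<1$ is a constant; and when $\xi_r$ is $\varepsilon+\lambda^r$ or $\eta$, and $\rho\le0.69$.

The first lemma bounds the quadratic coefficients.

**Lemma 3.4.** *For every $r$, we have $A\le3$, $d\le4$ and $E,F\le6\varepsilon$. Furthermore, with $\varphi(A,d)=\frac{d^2}{2(A+d)}$,*
$$d'=1+d-\varphi(A,d)+O(\varepsilon),\qquad\Delta A=\varepsilon\big(d-\tfrac32\varphi(A,d)-A\big)+O(\varepsilon^2).\tag{5}$$

*Proof.* The bounds hold at $r=1$. Assume them at depth $r$. Since $c=A+d+E$ and $d\ge1$, we have $\frac19\le\alpha\le\frac12$. Hence $X\le\frac{65}{81}\cdot6\varepsilon\le5\varepsilon$ and $\alpha^2c=\frac12\alpha d\le1$. So $F'\le6\varepsilon$, and
$$E'\le\varepsilon(1+6\varepsilon)+5\varepsilon(1-3\varepsilon)\le6\varepsilon.$$

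As $\alpha d=\varphi(A,d)+O(\varepsilon)$, equations (3) and (4) give (5). Now $\varphi$ decreases in $A$, and
$$\frac{\partial\varphi}{\partial d}=\frac12-\frac{A^2}{2(A+d)^2}.\tag{6}$$
Thus $1+d-\varphi$ and $d-\frac32\varphi$ increase in both variables. At $(A,d)=(3,4)$ they equal $\frac{27}7<4$ and $\frac{16}7<3$, respectively. So (5) gives $d'\le4$ and $A'\le3$. ∎

The second lemma finds the coefficients to first order.

**Lemma 3.5.** *For every $r$,*
$$d=s-2^{1-r}+O(\varepsilon),\qquad\alpha=\frac1s+O(\varepsilon),\qquad\Delta A=\varepsilon(s-1)\dot s+O(\eta),$$
$$h=d+O(\varepsilon),\qquad g=O(\varepsilon+\lambda^r).$$

*Proof.* Let $S=1+\sqrt{1+2A}$, so that $2\le S\le4$. Then $A=\frac12S^2-S$ and $\varphi(A,S)=1$. By (5) and $A_1=0$, we have $A=O(\varepsilon r)$ and $\Delta S=O(\varepsilon)$.

We first show that $d$ tracks $S$. By (5), (6) and the mean value theorem,
$$d'-S'=\rho\,(d-S)+O(\varepsilon),$$
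where $\frac12\le\rho\le\frac{25}{32}$ and $\rho=\frac12+O(\varepsilon r)$. So $x=d-S+2^{1-r}$ satisfies
$$x'=\rho x-(\rho-\tfrac12)2^{1-r}+O(\varepsilon)=\rho x+O(\varepsilon).$$
Since $x_1=0$, fact $(\ast)$ gives $d=S-2^{1-r}+O(\varepsilon)$.

Next we show that $S$ tracks $s$. Substituting the last estimate into (5) gives
$$\Delta A=\varepsilon\big(S-\tfrac32-A\big)+O(\eta)=\tfrac12\varepsilon(S-1)(3-S)+O(\eta).$$
The derivative of $S$ with respect to $A$ is $1/(S-1)$, so $\Delta S=\frac12\varepsilon(3-S)+O(\eta)$. Consequently
$$S'-s'=(1-\tfrac12\varepsilon)(S-s)+O(\varepsilon^2+\varepsilon\lambda^r).$$
We have $S_1-s_1=O(\varepsilon)$. On iterating, the errors $\varepsilon^2$ contribute $O(\varepsilon)$ in total, and so do the errors $\varepsilon\lambda^r$. Thus $S=s+O(\varepsilon)$, which proves the claims for $d$ and $\Delta A$.

Now $1/\alpha=2+2A/d+O(\varepsilon)$, while $S=2+2A/S$. The difference is $O(\varepsilon+A2^{-r})=O(\varepsilon)$. This proves the claim for $\alpha$. In particular, $1-\alpha\le0.68$.

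Finally, $E$, $F$ and $J$ are $O(\varepsilon)$, so (3) gives
$$\begin{aligned}
g'&=1+(1-\alpha)g-(1-\varepsilon)\alpha h+O(\varepsilon|g|),\\
h'&=1+(1-\alpha)h-\varepsilon(1-2\alpha)h+O(\varepsilon|g|).
\end{aligned}\tag{7}$$
By induction, $|h|\le4$ and $|g|\le10$. Hence $h'-d'=(1-\alpha)(h-d)+O(\varepsilon)$, and $(\ast)$ gives $h=d+O(\varepsilon)$. Then $1-\alpha h=O(\varepsilon+2^{-r})$. Applying $(\ast)$ to the first line of (7) gives $g=O(\varepsilon+\lambda^r)$. ∎

At large depths $g$ is only of order $\varepsilon$, so Lemma 3.5 does not yet determine the price. For this we need the increments of $h$ to second order.

**Lemma 3.6.** *For every $r$, we have $\Delta h=2^{-r}+\varepsilon\dot s+O(\eta)$.*

*Proof.* By Lemma 3.5, $\Delta\alpha=O(\varepsilon)$, and both $\Delta d$ and $\Delta h$ are $O(\varepsilon+2^{-r})$. The error terms in (7) are $O(\eta)$. By (3), we have $\Delta F=O(\varepsilon^2)$ and
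$$E'=(1-\alpha)^2E+\alpha^2F+\tfrac12\varepsilon\alpha d+O(\varepsilon^2).$$
Taking differences gives $(\Delta E)'=(1-\alpha')^2\Delta E+O(\eta)$. So $\Delta E=O(\eta)$ by $(\ast)$, and hence $\Delta J=O(\eta)$.

Thus each of $d$ and $h$ obeys a recursion of the form $x'=1+(1-\alpha)x+\psi$, in which $\Delta\psi=O(\eta)$. Taking differences again,
$$(\Delta x)'=(1-\alpha')\Delta x-x\,\Delta\alpha+O(\eta)\qquad\text{for }x=d\text{ and }x=h.\tag{8}$$
Subtract these two equations, and note that $(h-d)\Delta\alpha=O(\varepsilon^2)$. By $(\ast)$, we get $\Delta h=\Delta d+O(\eta)$. It remains to estimate $\Delta d$.

From $d=2\alpha c$ and $c=A+d+E$, we obtain the identity
$$2c'\Delta\alpha=(1-2\alpha)\Delta d-2\alpha(\Delta A+\Delta E).$$
We multiply it by $d/(2c')=\alpha'd/d'=1/s+O(\varepsilon+2^{-r})$. Using Lemma 3.5 and $(s-2)2^{-r}=O(\varepsilon)$, we find that
$$d\,\Delta\alpha=\frac{s-2}{s^2}\,\Delta d-\frac{2(s-1)}{s^2}\,\varepsilon\dot s+O(\eta).$$
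So (8) becomes
$$(\Delta d)'=\rho\,\Delta d+(1-\rho)\varepsilon\dot s+O(\eta),\qquad\rho=1-\frac{2(s-1)}{s^2}.$$
Here $\frac12\le\rho\le\frac59$ and $\rho=\frac12+O(\varepsilon r)$. Therefore $x=\Delta d-2^{-r}-\varepsilon\dot s$ satisfies $x'=\rho x+O(\eta)$. Since $d_2=\frac32-\varepsilon$, we have $x_1=O(\varepsilon)$. The lemma follows from $(\ast)$. ∎

*Proof of Theorem 3.3.* Subtracting the two lines of (7) gives
$$g'=(1-\alpha)g+\Delta h+\varepsilon(1-\alpha)h+O(\eta).$$
We have $\dot s+s-1=\frac12(s+1)$. So, by Lemmas 3.5 and 3.6,
$$g'=(1-\alpha)g+2^{-r}+\tfrac12\varepsilon(s+1)+O(\eta).\tag{9}$$

Consider the sequence $\gamma=r2^{1-r}+\frac12\varepsilon s(s+1)$. Because $\alpha=\frac1s+O(\varepsilon)$, and hence also $\alpha=\frac12+O(\varepsilon r)$,
$$(1-\alpha)\gamma=r2^{-r}+\tfrac12\varepsilon(s-1)(s+1)+O(\eta).$$
So $\gamma$ satisfies (9) as well. As $g_1-\gamma_1=O(\varepsilon)$, fact $(\ast)$ gives $g=\gamma+O(\eta)$.

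By Theorem 3.2,
$$np_{n,r}=\frac g{d+\varepsilon(2c-d)}=\frac{r2^{1-r}}d+\frac{\varepsilon s(s+1)}{2d}+O(\eta).$$
Use $d=2-2^{1-r}+O(\varepsilon r)$ in the first term, and $d=s+O(\varepsilon+2^{-r})$ in the second. This yields
$$np_{n,r}=\frac r{2^r-1}+\frac{\varepsilon(s+1)}2+O(\eta).$$
Since $\frac12(s+1)=2-\frac12e^{-r/2n}$, the theorem is proved. ∎

### 3.3. The Optimal Length of Foresight.

We can now answer our question for the average-case order.

**Theorem 3.7.** *In the average-case order, for all sufficiently large $n$, some finite depth maximises the social surplus at equilibrium. Every such depth satisfies*
$$k=2\log_2n+\log_2\log_2n+O(1),$$
*and gives the price $(\frac32+o(1))/n^2$. In contrast, if $n\to\infty$ and $k/n\to\infty$, the price is $(2+o(1))/n^2$.*

*Proof.* Define
$$f(k)=n^3p_{n,k}-\frac{3n}2,\qquad u(k)=\frac{n^2k}{2^k-1},\qquad v(k)=\frac n2\big(1-e^{-k/2n}\big).$$
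Since $\lambda^2<\frac12$, we have $n\lambda^k\le\sqrt{u(k)}$. So Theorem 3.3 gives $f=u+v+O(1+\sqrt u)$. Hence there is an absolute constant $C$ such that
$$\tfrac12u(k)+v(k)-C\le f(k)\le2u(k)+v(k)+C.$$
In particular, $p_{n,k}>0$ for every $k$ once $n$ is large. Maximising the surplus is therefore the same as minimising $f$.

The function $v$ is increasing, and $v(k)=k/4+O(1)$ for $k\le\sqrt n$. Also $u(k)\ge\frac32u(k+1)$ for all $k\ge1$. Let
$$k_0=\lceil2\log_2n+\log_2\log_2n\rceil.$$
Then $1\le u(k_0)=O(1)$, and so $f(k_0)=k_0/4+O(1)$.

For shorter searches, with $1\le j<k_0$, we have
$$f(k_0-j)\ge\tfrac12\big(\tfrac32\big)^j+\tfrac14(k_0-j)-O(1).$$
For longer searches, with $k\ge k_0+j$ and $k_0+j\le\sqrt n$, we have
$$f(k)\ge v(k_0+j)-C\ge\tfrac14(k_0+j)-O(1).$$
Both bounds exceed $f(k_0)$ once $j$ exceeds an absolute constant. So the minimum of $f$ is attained, and only within $O(1)$ of $k_0$. The two price estimates follow from Theorem 3.3. ∎
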